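# The Four Levels of Expressive Power of Spectral Invariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral invariant Graph Neural Networks (GNNs) are known to be weaker than the 3-WL test when they diagonalize one standard graph matrix once. We ask whether this limit belongs to spectral methods or only to that design. We consider networks of arbitrary depth that learn their own operators, with a $b\times b$ block for each node pair, and process $r$ operators jointly by an arbitrary basis-independent map. We determine their expressive power for all $b$ and $r$. Exactly four levels occur. Three operators are never better than one, and no number of operators is better than four. The power of 3-WL is reached precisely when $b\ge3$, or when $b=2$ and $r\ge4$.

The scalar case $b=1$ contains the usual eigenspace projection and spectral distance architectures, and it faces a barrier that neither learning nor depth removes. We construct $2^{\Omega(n)}$ graphs on $n$ vertices that all such networks confuse, although running 1-WL inside vertex neighborhoods separates every two of them. In particular, no scalar spectral network can count homomorphisms from the 7-vertex fan. On graphs with simple spectrum, the four levels coincide.

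| | $r\le 3$ operators | $r\ge 4$ operators |
|---|---|---|
| block size $b=1$ | $\mathsf L_1$ | $\mathsf L_2$ |
| block size $b=2$ | $\mathsf L_3$ | $\mathsf L_4$ |
| block size $b\ge3$ | $\mathsf L_4$ | $\mathsf L_4$ |

**Table 1.** Expressive power of adaptive spectral networks. Writing $\prec$ for "strictly less expressive", we have $\mathrm{EPNN}\prec\mathsf L_1\prec\mathsf L_2\prec\mathsf L_3\prec\mathsf L_4\equiv\text{3-WL}$.

## 1. Introduction

Eigenvectors give a GNN access to global structure that message passing misses. They are defined only up to a choice of basis in each eigenspace, so many architectures use derived quantities that do not depend on this choice, such as projections, kernels and distances (Lim et al., 2023; Huang et al., 2024).

Zhang, Zhao and Maron (2024) bounded a wide range of these architectures by one model, the Eigenspace Projection GNN (EPNN). They showed that EPNN is strictly weaker than 3-WL for the adjacency matrix and the two standard Laplacians. They also asked how the choice of matrix affects expressiveness.

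Behind that question lies a larger one. A network could learn its matrix. It could use one eigendecomposition to build the next matrix, solve a problem involving several operators, or use a matrix-valued operator such as a sheaf Laplacian. The known bounds do not cover these options. How much can spectral processing achieve when all of them are allowed?

**Current work.** We introduce the *Adaptive Spectral GNN* (ASNN). Its spectral layers may be any maps from symmetric operators to a symmetric operator that commute with orthogonal changes of basis. They need not be continuous or computable.

Our first result is the classification in Table 1. At each level, the entire family of spectral layers can be replaced by one or two explicit matrix products. The four levels are distinct, and the lowest is already stronger than EPNN.

Our second result concerns scalar operators. However they are learned or combined, they cannot simulate even a Subgraph GNN restricted to 1-hop neighborhoods. Thus no better choice of graph matrix within this framework reaches 3-WL, whereas $3\times3$ blocks do.

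Finally, we show that these gaps require repeated eigenvalues. On a graph with simple spectrum, repeated scalar eigendecomposition is exactly as powerful as 3-WL.

## 2. Related GNN Models

### 2.1. Expressive power of spectral invariant GNNs

Fürer (2010), Rattan and Seppelt (2023), and Arvind et al. (2024) compared eigenspace projections with Weisfeiler–Leman (WL) tests. Zhang, Zhao and Maron (2024) added message passing and bounded EPNN by the subgraph test PSWL. Gai et al. (2025) determined the homomorphism counts available to EPNN with the adjacency matrix. Hordan, Dym and Seppelt (2026) showed that no fixed WL level is complete on graphs with simple spectrum.

The bound by PSWL rests on the equitable matrices of Rattan and Seppelt. Their definition does not allow entrywise nonlinearities, which a network uses when it builds a new operator from pair features.

### 2.2. Expressive GNNs

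Adding matrix multiplication to an equivariant network gives the power of 3-WL (Maron et al., 2019b; Azizian and Lelarge, 2021). Geerts (2021) classified fragments of a matrix query language in a similar spirit. Node-based Subgraph GNNs lie below 3-WL (Zhang et al., 2023). Matrix-valued graph operators appear in vector diffusion maps (Singer and Wu, 2012) and sheaf networks (Bodnar et al., 2022).

### 2.3. Jordan algebras and color refinement

A Jordan scheme is a coloring of node pairs whose color classes span a space closed under $XY+YX$. Muzychuk, Reichard and Klin (2022) constructed Jordan schemes that are not symmetrized coherent configurations. Some of their examples adapt the strongly regular graphs of Wallis (1971) and Fon-Der-Flaass (2002). Our construction for Theorem 5.1 borrows the same device, which joins copies of an affine space along parallel classes of hyperplanes.

Jordan algebras also govern symmetry reduction of semidefinite programs (Permenter and Parrilo, 2020). In that setting, Qian and Morris (2026) proved that a symmetrized form of 2-FWL determines eigenspace projections. This is the closest earlier result to our upper bound for $b=r=1$. Our main algebraic tool is a theorem of Cohn (1954), and the threshold $b=3$ echoes Jacobson's coordinatization theorem (see McCrimmon, 2004).

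## 3. Preliminaries

Graphs are finite, simple and undirected. The adjacency matrix is $A$, the Laplacian is $L$, and the normalized Laplacian is $\hat L$. We write $J$ for an all-ones matrix and $\mathrm{Sym}_N$ for the real symmetric $N\times N$ matrices. As usual in graph learning, 3-WL is the test equivalent to 2-FWL.

**Networks on node pairs.** A network for $n$-vertex graphs is a finite sequence of layers. It maintains a list of $n\times n$ matrices, called *channels*, starting with $A$. Each layer appends new channels. The output is the sum of the entries of the last channel. Two *basic layers* are always available.

- A **pointwise layer** applies an arbitrary function $\mathbb R^c\to\mathbb R$ to the entries of $c$ channels at each pair $(u,v)$.
- A **2-IGN layer** applies an affine permutation-equivariant map to a channel $X$. By Maron et al. (2019a), the result has entries
$$\alpha X(u,v)+\beta X(v,u)+f_1(u)+f_2(v)+\mathbb I[u=v]f_3(u).\tag{1}$$
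Each $f_i(u)$ is an affine function of $X(u,u)$, the row and column sums at $u$, the trace, and the total sum.

Node features are stored on diagonals. Only finitely many feature values occur on $n$-vertex graphs, so indicators and row sums can implement any multiset aggregation. The basic layers therefore include message passing and attention between nodes.

**Comparing models.** A model *distinguishes* two graphs of the same order if one of its networks gives them different outputs. We write $\mathsf M\preceq\mathsf M'$ if $\mathsf M'$ distinguishes every pair that $\mathsf M$ does. The relations $\prec$ and $\equiv$ are defined accordingly.

**EPNN.** Let $M=\sum_i\lambda_iP_i$ be the decomposition of a symmetric graph matrix into eigenspace projections. EPNN performs message passing on the complete graph, with the set $\{(\lambda_i,P_i(u,v))\}_i$ as the feature of the pair $(u,v)$.

## 4. Adaptive Spectral Network

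A *spectral map of arity $r$* is any map $F:(\mathrm{Sym}_N)^r\to\mathrm{Sym}_N$ such that
$$F(OM_1O^\top,\dots,OM_rO^\top)=O\,F(M_1,\dots,M_r)\,O^\top$$
for every orthogonal matrix $O$.

Examples of arity one are eigenspace projections, the maps $M\mapsto\lambda_i(M)I$, pseudoinverses, heat kernels and learned filters. An example of arity two comes from the generalized eigenproblem $M_1z=\lambda M_2z$ with $M_2$ positive definite: return $\sum zz^\top$ over an $M_2$-orthonormal basis of a chosen eigenspace.

The model $\mathrm{ASNN}(b,r)$ has the basic layers together with **spectral layers**. A spectral layer takes three steps:

1. It assembles $r$ matrices of size $bn\times bn$, each from $b^2$ channels, and symmetrizes them.
2. It applies a spectral map of arity $r$.
3. It appends the $b^2$ blocks of size $n\times n$ of the result as channels.

We call the networks with $b=1$ *scalar*.

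**Proposition 4.1.** *For $M\in\{A,L,\hat L\}$, we have $\mathrm{EPNN}\preceq\mathrm{ASNN}(1,1)$.*

Hence $\mathrm{ASNN}(1,1)$ also bounds every architecture bounded by EPNN. These include Spectral IGN and the 2-IGN versions of BasisNet and SPE (Zhang, Zhao and Maron, 2024).

### 4.1. Expressive power of ASNN

We define four reference models by adding fixed products to the basic layers. Below, $X,Y$ are arbitrary channels and $S,S_i$ are symmetrized channels.

| Model | Added operations |
|---|---|
| $\mathsf L_1$ | $S^2$ |
| $\mathsf L_2$ | the *tetrad* $S_1S_2S_3S_4+S_4S_3S_2S_1$ |
| $\mathsf L_3$ | $SX$ and $XX^\top$ |
| $\mathsf L_4$ | $XY$ |

Each model can implement the operations of the previous one. The last is equivalent to 3-WL (Maron et al., 2019b; Azizian and Lelarge, 2021).

**Theorem 4.2.** *For all $b,r\ge1$, $\mathrm{ASNN}(b,r)$ is as expressive as the model assigned to $(b,r)$ in Table 1.*

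The proof is in Appendix A.2. On a fixed input, basis independence forces a spectral map to agree with a noncommutative polynomial. Symmetry of the output lets us choose a polynomial that is invariant under reversing words. Cohn's theorem then identifies the products needed to evaluate it.

**Theorem 4.3.** *For EPNN with any $M\in\{A,L,\hat L\}$,*
$$\mathrm{EPNN}\prec\mathsf L_1\prec\mathsf L_2\prec\mathsf L_3\prec\mathsf L_4 .$$
*The four gaps are witnessed by regular graphs on $32$, $64$, $72$ and $512$ vertices, respectively.*

The examples are verified by hand in Appendix A.5. Each gap between the levels has an algebraic cause:

- $\mathsf L_1$ misses the sign of a product of five Dirac matrices.
- $\mathsf L_2$ misses an orientation stored in the commutator of two symmetric matrices.
- $\mathsf L_3$ confuses quaternion multiplication with its opposite.

**Corollary 4.4.** *$\mathrm{ASNN}(b,r)$ never exceeds 3-WL. It equals 3-WL if and only if $b\ge3$, or $b=2$ and $r\ge4$.*

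## 5. Scalar Operators and Subgraph GNNs

We now compare scalar networks with a very restricted Subgraph GNN. The *neighborhood test* runs 1-WL on the induced graph $G[N(u)]$ for each vertex $u$ and returns the multiset of results. A node-marking Subgraph GNN simulates this test, since $N(u)$ becomes visible one round after $u$ is marked.

**Theorem 5.1.** *Let $q$ be a positive power of $9$ and $n=q(q-1)$. There is a family of at least $2^{n/16-O(\sqrt n\log n)}$ connected regular graphs on $n$ vertices with the following properties.*

*(a) For every $r$, each network in $\mathrm{ASNN}(1,r)$ gives the same output on all these graphs and the same features to all their nodes.*

*(b) The neighborhood test distinguishes every two of them.*

*Moreover, two $72$-vertex graphs satisfying (a) have different numbers of homomorphisms from the $7$-vertex fan, which is a vertex joined to all vertices of a $6$-vertex path.*

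The proof is in Appendix A.3. It hides an arbitrary balanced orientation of a complete bipartite graph inside an undirected graph.

**Implications.** The barrier applies to every graph matrix that a scalar network can compute. This covers learned edge weights, distance matrices, symmetrized attention matrices, and matrices built from earlier eigendecompositions. All channels are symmetric on these graphs, so a Hermitian matrix formed from them is real. Learned magnetic Laplacians therefore do not help either.

The operation $SX$ removes the barrier. It gives $XA=(AX^\top)^\top$, which is message passing within each row of $X$, so $\mathsf L_3$ simulates node-marking Subgraph GNNs. The implementation of SPE by Huang et al. (2024) runs a message-passing network on each slice of a spectral tensor. It thus uses an operation that no stack of scalar spectral layers can reproduce.

## 6. Graphs with Simple Spectrum

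The examples separating the four levels have repeated eigenvalues. This is unavoidable.

**Theorem 6.1.** *Suppose that some symmetric channel of an $\mathrm{ASNN}(1,1)$, such as $A$, $L$ or $\hat L$, has simple spectrum on $G$. Then, for every graph $H$ of the same order, $\mathrm{ASNN}(1,1)$ distinguishes $G$ from $H$ if and only if 3-WL does.*

The proof, in Appendix A.4, shows that every matrix product can then be assembled from blocks of symmetrized products.

## 7. Conclusion

Networks that alternate basic layers with basis-independent operator maps have four possible levels of expressive power. Learning the operator improves on EPNN, and processing four operators jointly improves on that. Simulating Subgraph GNNs or 3-WL requires matrix-valued operators.

**Open questions.** The classification does not address networks that carry raw eigenvectors between layers, break symmetry at random, or use features on larger node tuples. Is there a similar finite classification for operators on token graphs? Which homomorphism counts can each of the three lower levels compute? What is the least eigenvalue multiplicity at which each gap appears?

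## Appendix A. Proofs

Appendix A.1 collects the tools. Appendices A.2–A.4 prove Proposition 4.1 and Theorems 4.2, 5.1 and 6.1. Appendix A.5 proves Theorem 4.3.

### A.1. Preliminary

A real polynomial in noncommuting variables is *reversible* if reversing every word leaves it unchanged.

**Theorem A.1** (Cohn, 1954; see also McCrimmon, 2004). *Every reversible polynomial in $x_1,\dots,x_r$ is generated, under linear combinations and the Jordan product $xy+yx$, by $1$, the variables, and the tetrads $x_ix_jx_kx_l+x_lx_kx_jx_i$ with $i<j<k<l$. In particular, no tetrads are needed when $r\le3$.*

A vector space closed under squaring is closed under the Jordan product, because $xy+yx=(x+y)^2-x^2-y^2$.

**Lemma A.2.** *Let $M,M'\in(\mathrm{Sym}_N)^r$ satisfy $\operatorname{tr}w(M)=\operatorname{tr}w(M')$ for all words $w$. For every spectral map $F$, there is a reversible polynomial $p$ with $F(M)=p(M)$ and $F(M')=p(M')$.*

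*Proof.* Orthogonal complements of invariant subspaces are invariant, so both tuples define semisimple real representations of the free algebra. Their characters agree. Hence $M_i'C=CM_i$ for some invertible real matrix $C$ and all $i$. Transposing shows that $C^\top C$ commutes with each $M_i$. Thus $O=C(C^\top C)^{-1/2}$ is orthogonal and $M_i'=OM_iO^\top$.

Let $\mathcal A$ be the unital algebra generated by the $M_i$. By equivariance, $F(M)$ commutes with every orthogonal matrix in the commutant of $\mathcal A$.

This commutant is closed under transposition. If it contains a skew matrix $K$, it contains the orthogonal matrices $e^{tK}$, and differentiation shows that $F(M)$ commutes with $K$. If it contains a symmetric matrix, it contains the reflection $I-2P$ for each eigenprojection $P$ of that matrix. Therefore $F(M)$ commutes with the entire commutant.

The double centralizer theorem now gives $F(M)=p(M)$ for some polynomial $p$. Since $F(M)$ is symmetric, we may average $p$ with its reversal. Conjugating by $O$ gives $F(M')=p(M')$. ∎

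**Computable pairs.** Fix graphs $G,H$ of the same order. Let $\mathcal W_\ell$ be the set of pairs $(X_G,X_H)$, where $X$ is a channel of an $\mathsf L_\ell$ network. We operate on pairs componentwise.

Networks can be concatenated, so $\mathcal W_\ell$ is a vector space closed under all layers of $\mathsf L_\ell$. If $\mathsf L_\ell$ does not distinguish the graphs, the two components of each member have equal traces.

**Matched pairs.** Suppose the ordered vertex pairs of $G$ and $H$ are colored from a common palette. A pair of matrices is *matched* if its entries are given by one function of the color, the same for both graphs.

**Lemma A.3.** *Assume the following.*

1. *The color of $(u,v)$ determines equality, adjacency and the color of $(v,u)$, by the same rule in both graphs.*
2. *All rows of both graphs have the same multiset of colors.*
3. *The added operations of $\mathsf L_\ell$ send matched pairs to matched pairs.*

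*Then every member of $\mathcal W_\ell$ is matched. In particular, $\mathsf L_\ell$ does not distinguish the graphs, and it gives all their nodes the same features.*

*Proof.* The adjacency matrices are matched, and pointwise layers preserve this property. By 1 and 2, a matched pair has constant diagonal, row sums and column sums, with the same constants in both graphs. By (1), a 2-IGN layer returns a combination of $X,X^\top,I,J$ with the same coefficients in both graphs. Condition 3 covers the remaining layers. ∎

### A.2. Proof of Proposition 4.1 and Theorem 4.2

Basic layers compute $L$ and $\hat L$. Spectral maps of arity one supply the number of distinct eigenvalues, the eigenvalues themselves, and their projections. Basic layers then simulate message passing and pooling. This proves Proposition 4.1.

**Lower bounds.** Squaring and the tetrad are spectral maps, which settles $b=1$.

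For $b=2$, the square of $\begin{pmatrix}S&X\\X^\top&0\end{pmatrix}$ has blocks $SX$ and $S^2+XX^\top$. Taking $S=0$ gives $XX^\top$. So $\mathrm{ASNN}(2,1)$ simulates $\mathsf L_3$.

Next put $\widetilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. The tetrad of $\operatorname{diag}(I,0),\widetilde X,\widetilde I,\widetilde Y$ has upper right block $XY$. So does
$$\begin{pmatrix}0&X&0\\X^\top&0&Y\\0&Y^\top&0\end{pmatrix}^2 .$$
Hence $\mathrm{ASNN}(2,4)$ and $\mathrm{ASNN}(3,1)$ simulate $\mathsf L_4$. For larger $b$ or $r$, pad with zeros or ignore inputs.

**Upper bounds.** Let Table 1 assign $\mathsf L_\ell$ to $(b,r)$, and suppose $\mathsf L_\ell$ does not distinguish $G$ and $H$. It suffices to prove that
$$\text{every channel of an }\mathrm{ASNN}(b,r)\text{ on }(G,H)\text{ belongs to }\mathcal W_\ell.\tag{2}$$

Let $\mathcal J$ consist of the pairs of symmetric $bn\times bn$ matrices whose blocks lie in $\mathcal W_\ell$. It contains the identity, and the components of each member have equal traces.

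The space $\mathcal J$ is closed under squaring. This is immediate for $\ell=1,2,4$. For $\ell=3$ it follows from
$$\begin{pmatrix}S&X\\X^\top&S'\end{pmatrix}^2=\begin{pmatrix}S^2+XX^\top&SX+XS'\\(SX+XS')^\top&X^\top X+S'^2\end{pmatrix}$$
and $XS'=(S'X^\top)^\top$.

If $r\ge4$, then $\ell\in\{2,4\}$, and $\mathcal J$ is also closed under tetrads. In every case, Theorem A.1 shows that a reversible polynomial in $r$ members of $\mathcal J$ lies in $\mathcal J$.

Now consider a spectral layer whose inputs lie in $\mathcal J$. For any word $w$ in these inputs, $w+w^{\mathrm{rev}}$ lies in $\mathcal J$ and has trace $2\operatorname{tr}w$. So word traces agree on the two graphs. By Lemma A.2, the output on both graphs is given by one reversible polynomial, and hence lies in $\mathcal J$. Induction over the layers proves (2). ∎

### A.3. Proof of Theorem 5.1

**Construction.** Let $\eta$ be the quadratic character of $\mathbb F_q$, with $\eta(0)=0$. Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_3$ be the trace, and put $\chi_a(x)=\omega^{\operatorname{Tr}(ax)}$ for a primitive cube root of unity $\omega$. Since $\eta(-1)=1$, the quadratic Gauss sum $g$ satisfies
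$$\sum_z\eta(z)\chi_a(z)=\eta(a)g,\qquad g^2=q.\tag{3}$$

Set $k=(q-1)/2$, which is divisible by four. Let $\Omega$ be the disjoint union of two $k$-cycles. Choose a $k\times k$ sign matrix $B$ with zero row and column sums, and index
$$K=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}$$
by $\Omega$, with one block for each cycle.

The set $\mathbb F_q^\times/\{\pm1\}$ has $k/2$ classes of squares and $k/2$ classes of nonsquares. For each $i\in\Omega$, we can therefore choose representatives $a_{ij}$ of all $k$ classes, indexed by the vertices $j$ of the other cycle, such that $\eta(a_{ij})=K(i,j)$.

The graph $G_B$ has vertex set $\Omega\times\mathbb F_q$. We call each set $\{i\}\times\mathbb F_q$ a *fiber*. Vertices $(i,x)$ and $(j,y)$ are adjacent in three cases:

- $i=j$ and $\eta(x-y)=1$;
- $i$ and $j$ are adjacent on a cycle;
- $i$ and $j$ lie on different cycles and $\operatorname{Tr}(a_{ij}x)=\operatorname{Tr}(a_{ji}y)$.

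This graph is connected and regular, with $2kq=n$ vertices.

**Proof of (a).** Define three symmetric matrices.

- $\Pi$ is the orthogonal projection onto functions with sum zero on every fiber.
- $Z$ has entries $\eta(x-y)$ within fibers and is zero elsewhere.
- $T$ is zero unless $i,j$ lie on different cycles, in which case
$$T((i,x),(j,y))=3\,\mathbb I[\operatorname{Tr}(a_{ij}x)=\operatorname{Tr}(a_{ji}y)]-1=\sum_{s=\pm1}\chi_{sa_{ij}}(x)\overline{\chi_{sa_{ji}}(y)}.$$

Both $Z$ and $T$ annihilate functions that are constant on fibers. The vectors $z_{ij}^s=e_i\otimes\chi_{sa_{ij}}$ form a basis of the complexified range of $\Pi$. By (3) and orthogonality of characters,
$$Zz_{ij}^s=gK(i,j)\,z_{ij}^s,\qquad Tz_{ij}^s=q\,z_{ji}^s .$$
Since $K$ is skew,
$$Z^2=q\Pi,\qquad T^2=q^2\Pi,\qquad ZT=-TZ.\tag{4}$$

Color each vertex pair by its entries in $Z$ and $T$, together with the distance of its fibers in $\Omega$, which may be infinite. Conditions 1 and 2 of Lemma A.3 hold for any two choices of $B$.

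Let $\mathcal B$ be the space of matrices on $\Omega$ whose entries depend only on distance. It is the commutant of the automorphism group of $\Omega$, so it is an algebra. The matched matrices are exactly
$$\alpha\Pi+\beta Z+\gamma T+R\otimes J,\qquad R\in\mathcal B,\tag{5}$$
with the same $\alpha,\beta,\gamma,R$ in both graphs.

By (4), adjoining $ZT$ to this space gives an algebra whose multiplication table does not depend on $B$. A tetrad is a product plus its transpose. Since $ZT$ is skew, its coefficient cancels in this sum. The tetrad therefore has the form (5), with coefficients independent of $B$. Lemma A.3 for $\ell=2$, together with (2), proves (a).

**Proof of (b).** By (3), for $a\ne0$ the kernel of $z\mapsto\operatorname{Tr}(az)$ contains $\nu(\eta(a))$ nonzero squares, where
$$\nu(s)=\tfrac12\left(\tfrac q3-1\right)+\tfrac{sg}{3}.$$

Split the neighborhood of $(i,x)$ into the following parts:

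- $N_0$, consisting of $k$ vertices in its own fiber;
- $N_1$, consisting of the two adjacent fibers on its cycle;
- a hyperplane $\Lambda_j$ of size $q/3$ in each fiber $j$ of the other cycle.

A vertex of $\Lambda_j$ has $\nu(K(i,j))$ neighbors in $N_0$ and $\nu(-K(i,j))$ in $\Lambda_j$. It has $2q/3$ neighbors in $N_1$, and it is adjacent to all of $\Lambda_{j-1}\cup\Lambda_{j+1}$.

A vertex of $N_1$ has $k$ neighbors in each of $N_0$ and $N_1$, and $q/9$ in each $\Lambda_j$.

A vertex of $N_0$ has $(q-5)/4$ neighbors in $N_0$, by the parameters of the Paley graph. It is adjacent to all of $N_1$ and to $(q/3-1)/2$ entire sets $\Lambda_j$.

The degrees inside the neighborhood are therefore
$$d(N_0)=\frac{q^2}{18}+\frac{25q}{12}-\frac54,\qquad d(N_1)=\frac{q^2+17q}{18}-1,\qquad d(\Lambda_j)=\frac{5q}3-1.$$
These are distinct for every positive power $q$ of $9$. One round of 1-WL identifies $N_0$, $N_1$ and $\bigcup_j\Lambda_j$. A second round reveals $K(i,j)$ at every vertex of $\Lambda_j$.

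Further rounds simulate 1-WL on the $k$-cycle labeled by $j\mapsto K(i,j)$. Indeed, suppose each vertex of $\Lambda_j$ knows the current color $c(j)$ in that cycle. Its neighbors in $\bigcup_j\Lambda_j$ carry a known number of copies of $c(j)$, and $q/3$ copies each of $c(j-1)$ and $c(j+1)$. This determines the next color.

The 1-WL colors of a labeled cycle determine its labeled universal cover. Since $k$ is fixed, they determine the cyclic word up to rotation and reflection. The neighborhood test thus recovers the multiset of the $2k$ words given by the rows of $K$, each up to these symmetries.

At most $(2k)^{2k}$ matrices $B$ give the same multiset, because each of the $k$ rows has at most $(2k)^2$ possibilities. There are at least $2^{k^2/4}$ admissible matrices $B$, obtained by choosing each $2\times2$ block as $\pm\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Keeping one graph for each outcome of the test leaves at least
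$$2^{k^2/4}(2k)^{-2k}=2^{n/16-O(\sqrt n\log n)}$$
graphs.

**The fan.** Let $q=9$, so $k=4$ and $n=72$. Let $A_u$ be the adjacency matrix of the neighborhood of $u$. The number of homomorphisms from the fan is
$$\sum_u\mathbf 1^\top A_u^5\mathbf 1=\sum_u f_u^\top A_uf_u,\qquad f_u=A_u^2\mathbf 1 .$$

The three degrees above are $22,12,14$. For $u=(i,x)$, the vector $f_u$ takes fixed values on $N_0$ and $N_1$. On $\Lambda_j$ it equals
$$184+8\nu(K(i,j))=192+8(g/3)K(i,j),\qquad g/3=\pm1 .$$

Only the nine edges between each pair of consecutive hyperplanes contribute a product of two different signs. All terms depending on at most one sign have a fixed total, since the row of $K$ is balanced. Hence
$$f_u^\top A_uf_u=\text{constant}+2\cdot9\cdot64\sum_jK(i,j)K(i,j+1).$$

Take $B=vv^\top$. For $v=(1,-1,1,-1)^\top$, the last sum is $-4$ at every vertex. For $v=(1,1,-1,-1)^\top$, it is $0$. The fan counts differ. ∎

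### A.4. Proof of Theorem 6.1

One direction follows from Theorem 4.2. For the other, suppose $\mathsf L_1$ does not distinguish $G$ and $H$. We show that $\mathcal W=\mathcal W_1$ is closed under multiplication. Then $\mathcal W_4=\mathcal W_1$, so 3-WL does not distinguish the graphs either.

By (2), the given channel $M$ belongs to $\mathcal W$. The traces of its powers agree, so it has simple spectrum on both graphs. Let $\mathcal J$ be the symmetric part of $\mathcal W$. By Theorem A.1, it is closed under reversible polynomials in three variables.

Put two nodes in the same class if every member of $\mathcal W$ has equal diagonal entries at them. Let $D_a$ be the diagonal indicator of class $a$. Basic layers compute $D_a$ and $D_aXD_{a'}$ for $X\in\mathcal W$.

Induction over the layers, using (1), shows that $X(u,v)=X(v,u)$ whenever $u,v$ lie in one class. Thus $\mathcal J_a:=D_a\mathcal WD_a$ is contained in $\mathcal J$. Its members have constant diagonal on class $a$.

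**Claim.** *If $X\in D_a\mathcal WD_{a'}$ and $Y\in D_{a'}\mathcal WD_a$, then $XY$ is symmetric.*

To prove the claim, work in either graph separately. For each unit eigenvector $z$ of $M$, the matrix $zz^\top$ is a polynomial in $M$. Hence $(D_az)(D_az)^\top\in\mathcal J_a$.

Normalize the nonzero vectors $D_az$ and keep one from each line, obtaining a set $\mathcal E_a$. These vectors span the functions on class $a$. Each has entries of constant absolute value on that class.

For distinct $\phi,\psi\in\mathcal E_a$ and any $S\in\mathcal J_a$, we have
$$\phi\phi^\top S\psi\psi^\top+\psi\psi^\top S\phi\phi^\top=(\phi^\top S\psi)(\phi\psi^\top+\psi\phi^\top)\in\mathcal J_a .$$
The diagonal of $\phi\psi^\top$ is not constant on the class, since $\phi\neq\pm\psi$. Therefore $\phi^\top S\psi=0$. Taking $S=D_a$ shows that $\mathcal E_a$ is an orthonormal basis, and this basis diagonalizes all of $\mathcal J_a$. This proves the claim when $a=a'$.

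Now let $a\ne a'$ and $\psi\in\mathcal E_{a'}$. The matrix
$$(X+X^\top)\psi\psi^\top(X+X^\top)=(X\psi)(X\psi)^\top$$
lies in $\mathcal J_a$. It has rank at most one, so $X\psi$ is a multiple of a member of $\mathcal E_a$. The same holds for $Y^\top\psi$ and for $(X+Y^\top)\psi$. Consequently, $X\psi$ and $Y^\top\psi$ are linearly dependent. It follows that $XY=\sum_\psi(X\psi)(Y^\top\psi)^\top$ is symmetric, proving the claim.

Finally, take $X\in D_a\mathcal WD_{a'}$ and $Y\in D_{a'}\mathcal WD_{a''}$. Put $\hat X=X+X^\top$ and $\hat Y=Y+Y^\top$. Expanding and using the claim gives
$$D_a(\hat X\hat Y+\hat Y\hat X)D_{a''}=\kappa XY,$$
where $\kappa=1,2,8$ when three, two or one distinct classes occur, respectively. So $XY\in\mathcal W$. Summing over classes completes the proof. ∎

### A.5. Counterexamples

We now prove Theorem 4.3. The non-strict comparisons are already established, so it remains to separate consecutive models.

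**Signed doubles.** Let $\Gamma=\mathbb F_2^d$. For matrices $W,S$ on $\Gamma$, define a matrix on $\Gamma\times\{\pm1\}$ by
$$\langle W,S\rangle((x,\sigma),(y,\tau))=\tfrac12\big(W(x,y)+\sigma\tau S(x,y)\big).$$
Direct multiplication gives $\langle W,S\rangle\langle W',S'\rangle=\langle WW',SS'\rangle$.

Let $w:\Gamma\to\{0,1,2\}$ satisfy $w(0)=0$, and set $W(x,y)=w(x+y)$. Let $S$ be symmetric, with entries $\pm1$ where $W=1$ and zero elsewhere. Then $\langle W,S\rangle$ is the adjacency matrix of a regular simple graph.

Color its vertex pairs by
$$\big(x+y,\ \sigma\tau(I+S)(x,y)\big).\tag{6}$$
For two graphs with the same $w$, this coloring satisfies conditions 1 and 2 of Lemma A.3.

If $S^2$ is scalar, two vertices with $x+y=s\ne0$ have
$$t(s)=\tfrac12\sum_z w(z)w(z+s)$$
common neighbors.

**(i) $\mathrm{EPNN}\prec\mathsf L_1$.** Take $d=4$. Set $w=1$ on $e_1,e_2,e_3,e_1+e_2+e_3$, set $w=2$ on $e_4,e_4+e_1,e_4+e_2$, and set $w=0$ elsewhere. On the support of $w$, the function $t$ vanishes exactly at $e_3$ and $e_1+e_2+e_3$.

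The pairs with $W=1$ form two copies of $K_{4,4}$. In each copy, the pairs with $t=0$ form two disjoint copies of $K_{2,2}$. Order the vertices so that these are the diagonal blocks of the biadjacency matrix. Sign both copies of $K_{4,4}$ by
$$\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes2}\ \text{ in the first graph},\qquad J-2I\ \text{ in the second}.$$

Both are Hadamard matrices, so $S^2=4I$ in both graphs. All powers $A^j=\langle W^j,S^j\rangle$ are therefore matched under (6). The graphs are thus cospectral, and their eigenprojections are matched. All rows have the same color multiset, so EPNN cannot distinguish the graphs. By regularity, this holds for $L$ and $\hat L$ as well.

The edges lying in no triangle form four $8$-cycles in the first graph and eight $4$-cycles in the second. Indeed, the product of the signs in a diagonal block is $-1$ in the first case and $+1$ in the second. An $\mathsf L_1$ network computes the adjacency matrix of this subgraph. The trace of its fourth power separates the two graphs.

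**(ii) $\mathsf L_1\prec\mathsf L_2$.** Take $d=5$. Let $s_i=e_i$ for $i\le4$, and let $s_5=e_1+e_2+e_3+e_4$. Set $w=1$ on $s_1,\dots,s_5$, set $w=2$ on
$$e_1+e_2,\quad e_1+e_3,\quad e_5,\quad e_5+e_1,\quad e_5+e_2,\quad e_5+e_4,$$
and set $w=0$ elsewhere. Then
$$(t(s_1),\dots,t(s_5))=(8,6,2,4,0).\tag{7}$$

For $i\le4$, let $\gamma_i$ be the signed permutation matrix with
$$\gamma_i(x,x+e_i)=(-1)^{x_1+\dots+x_{i-1}}.$$
For $\varepsilon=\pm1$, put $\gamma_5=\varepsilon\gamma_1\gamma_2\gamma_3\gamma_4$. These five matrices are symmetric, square to $I$, and pairwise anticommute. The two graphs are given by $S=\sum_i\gamma_i$ with the two choices of $\varepsilon$.

The matched matrices are $\langle W',\alpha I+\sum_i\beta_i\gamma_i\rangle$, where $W'(x,y)$ depends only on $x+y$. The square of such a matrix is
$$\Big\langle W'^2,\ \big(\alpha^2+\textstyle\sum_i\beta_i^2\big)I+2\alpha\sum_i\beta_i\gamma_i\Big\rangle,$$
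which is matched. By Lemma A.3, $\mathsf L_1$ does not distinguish the graphs.

The eigenvalues of $W$ are integers, while those of $S$ are $\pm\sqrt5$. Hence one polynomial in $A$ gives $\langle0,S\rangle$ in both graphs. By (7), masking this channel according to the entries of $A^2$ gives each $\langle0,\gamma_i\rangle$.

The tetrad of the first four is $2\varepsilon\langle0,\gamma_5\rangle$. Multiplying it entrywise by the fifth and summing reveals $\varepsilon$. So $\mathsf L_2$ distinguishes the graphs.

**(iii) $\mathsf L_2\prec\mathsf L_3$.** Use the $72$-vertex graphs of Theorem 5.1, which $\mathsf L_2$ does not distinguish. Put $X_0=A$ and $X_{j+1}=A\odot(X_jA)$, where $\odot$ is the entrywise product. An $\mathsf L_3$ network computes these channels. The sum of the entries of $X_5$ is the number of homomorphisms from the fan, which differs on the two graphs.

**(iv) $\mathsf L_3\prec\mathsf L_4$.** In the quaternion group $Q_8$, set $(g_1,g_2,g_3)=(\mathbf i,\mathbf j,\varepsilon\mathbf k)$ with $\varepsilon=\pm1$. For $x\in\{\pm1\}^6$, let $\pi_t(x)=x_1\cdots x_t$.

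The vertex set is $Q_8\times\{\pm1\}^6$. Each fiber carries a $6$-cube. In addition, for $c=1,2,3$, join $(h,x)$ to $(hg_c,y)$ whenever $\pi_{2c-1}(x)=\pi_{2c}(y)$. Call this an edge of type $c$.

Let $R_g(h,h')=\mathbb I[h'=hg]$, and extend $R$ linearly to the group algebra $\mathbb R[Q_8]$. Define
$$T_c=R_{g_c}\otimes\pi_{2c-1}\pi_{2c}^\top,\qquad E_\psi=I\otimes\psi\psi^\top,$$
where $\psi$ ranges over the nonconstant characters of $\{\pm1\}^6$.

The six characters $\pi_t$ are orthogonal. Hence the span $\mathcal T$ of all $E_\psi,T_c,T_c^\top$ is an algebra whose multiplication table does not depend on $\varepsilon$. It annihilates every $R_g\otimes J$ on both sides.

Color the pair $u=(h,x)$, $v=(h',y)$ by the symbol among $\pm1,\pm g_1,\pm g_2,\pm g_3$ that represents $h^{-1}h'$. For the symbols $1$, $g_c$ and $-g_c$, also record $x\odot y$, $T_c(u,v)$ and $T_c(v,u)$, respectively. Conditions 1 and 2 of Lemma A.3 hold.

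The matched pairs are
$$\big(T+R_\alpha\otimes J,\ \ T'+R_{\theta(\alpha)}\otimes J\big),\qquad\alpha\in\mathbb R[Q_8].$$
Here $T,T'$ have the same coordinates in the two copies of $\mathcal T$. The linear map $\theta$ exchanges the group elements $\mathbf k$ and $-\mathbf k$ and fixes the other six. It reverses products, and it commutes with the map $\alpha\mapsto\alpha^*$ induced by group inversion.

Every $\sigma=\sigma^*$ is central, because the conjugacy classes of $Q_8$ are the sets $\{g,g^{-1}\}$. In particular, $\alpha+\alpha^*$ is central, so $\alpha$ commutes with $\alpha^*$. It follows that
$$\theta(\sigma\alpha)=\theta(\sigma)\theta(\alpha),\qquad\theta(\alpha\alpha^*)=\theta(\alpha)\theta(\alpha)^*.$$
Since $R_\alpha^\top=R_{\alpha^*}$, the operations $SX$ and $XX^\top$ preserve matched pairs. By Lemma A.3, $\mathsf L_3$ does not distinguish the graphs.

It remains to separate them in $\mathsf L_4$. The ends of a cube edge have no common neighbor in their own fiber, and $0$ or $32$ in each other fiber. The ends of an edge of type $c$ have $7-2c$ common neighbors in fiber $h$ and $6-2c$ in fiber $hg_c$. They have $16$ in each of four further fibers, so their total is odd.

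The parity of $A^2$ therefore identifies the adjacency matrix $C$ of the cube edges. For any other edge $(u,v)$, we have $(CA)(u,v)=6-t$, where $\pi_t$ is the character used at $u$. So $\mathsf L_4$ computes the indicator $Y_c$ of the edges of type $c$, directed from fiber $h$ to fiber $hg_c$.

Finally, $\operatorname{tr}(Y_1Y_2Y_3)$ vanishes unless $g_1g_2g_3=1$. If this product is $1$, the all-ones vertices of three successive fibers form a triangle, and the trace is positive. Since $g_1g_2g_3=-\varepsilon$, this trace distinguishes the two graphs. ∎
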